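# Depth Separation for Neural Networks with Natural Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks can be exponentially smaller than shallow ones. The known examples have carefully designed weights, and several results suggest that a typical network gains little from its depth. We show that a typical network needs every one of its layers. Fix $L\ge2$ and draw a network on $\mathbb R^n$ with $L$ hidden layers of width $n$ and independent normal, uniform or Bernoulli weights. With probability $1-e^{-\Omega(n)}$, every network with $L-1$ hidden layers that computes the same function has width $e^{\Omega(n)}$. On a suitable input distribution, this width is needed even to improve noticeably on a constant predictor. At higher accuracy we also obtain lower bounds on the unit ball and for Gaussian inputs. Finally, after an affine change of its input and a shift of its output, the random network computes any network of the same depth and polynomially smaller width, exactly, on any given ball.

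## 1 Introduction

A basic theoretical argument for deep networks is that they express some functions far more compactly than shallow ones. Exponential gaps are known between one and two hidden layers (Eldan and Shamir, 2016; Daniely, 2017) and between depths that are far apart (Telgarsky, 2016). Recently, Safran (2026) proved such a gap between every two adjacent fixed depths.

These theorems exhibit specially built networks. Cohen, Sharir and Shashua (2016) asked whether the advantage of depth is *typical*. For convolutional arithmetic circuits they proved that it holds for almost all weights. Their argument is algebraic and does not extend to ReLU. Indeed, Cohen and Shashua (2016) showed that in the ReLU version of their model a set of weights of positive measure gives no advantage. This leaves the question of how likely a ReLU network is to need its depth.

There are reasons to expect that it is unlikely. Along a line, the expected number of linear pieces of a random network is only linear in the number of neurons (Hanin and Rolnick, 2019). In the kernel regime, deep and shallow ReLU networks have essentially the same approximation properties (Bietti and Bach, 2021). On a fixed distribution over the sphere, a wide random network of constant depth is close to a polynomial of low degree (Daniely, Srebro and Vardi, 2023).

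We answer the question for fully-connected networks of every fixed depth. With overwhelming probability, *removing a single layer from a random network forces exponential width*. The shallower network may have arbitrary weights. We also show that a random network contains every smaller network of its depth as an affine restriction. Thus separations proved for designed weights pass to random weights.

Our starting point is an idea of Daniely and Vardi (2020). They proved that networks with a random first layer are hard to learn, by finding a linear substitution of the input that turns a structured first layer into a random one. Such a substitution also preserves the depth and width of an approximating network, so it can carry lower bounds on size. On its face it reaches only the first layer. Our main technical step is to make it reach all the layers.

### Related work

**Depth separation.** The closest result is the hierarchy of Safran (2026). Its target in dimension $d$ is a designed network of width $O(d^4)$, and constant $L_2$ error with one layer fewer requires width exponential in $d$. Our target is random, its width can equal the dimension, and the lower bound is exponential in that width. We do not use his theorem. Eliminating layers one at a time by restricting the input is an established scheme, both for threshold circuits (Impagliazzo, Paturi and Saks, 1997) and for ReLU networks (Safran, Reichman and Valiant, 2024). Lemma 5.6 follows this scheme.

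**Expressiveness of random networks.** Poole et al. (2016) and Raghu et al. (2017) study how the length and curvature of curves grow with the depth of a random network. We know of no earlier superpolynomial lower bound for a random fully-connected ReLU network of fixed depth against arbitrary networks with two or more hidden layers.

**Reusing a random network.** Malach et al. (2020) show that pruning a random network can approximate any smaller network of half its depth. Adversarial reprogramming (Elsayed, Goodfellow and Sohl-Dickstein, 2019) changes only the input. Englert and Lazić (2022) prove that an additive change suffices for random networks with one hidden layer on Bernoulli data models. Theorem 3.3 allows an affine change, and simulates all small networks exactly, with no pruning and no extra depth.

Section 2 fixes the model and Section 3 states the results. Section 4 outlines the argument, and Section 5 contains the proofs.

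## 2 Preliminaries

### 2.1 Random neural networks

Let $[a]_+=\max\{0,a\}$, applied coordinatewise. A network with $L$ hidden layers computes $F(x)=z^{L+1}\in\mathbb R$, where
$$z^1=W_1x+b_1,\qquad z^{j+1}=W_{j+1}[z^j]_++b_{j+1}\quad(1\le j\le L).$$
The entries of the $z^j$ are the *pre-activations*. The *width* is the size of the largest hidden layer. We write $\mathcal N_{\ell,w}$ for the networks with at most $\ell$ hidden layers, width at most $w$, and arbitrary real parameters. Affine maps of the input and of the output preserve this class.

Fix $L\ge2$ and a symmetric subgaussian distribution $\nu$ with variance $1$. Our *random network* $F$ has input dimension $d$ and $L$ hidden layers of width $n$. The entries of $\sqrt d\,W_1$ and of $\sqrt{n/2}\,W_j$, for $j\ge2$, are i.i.d. from $\nu$. The biases are arbitrary. Since ReLU is positively homogeneous, other scalings of the layers only rescale the biases and the output.

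Throughout, we assume that **either $n\le d$ or $\nu$ is log-concave**. This covers Bernoulli weights when $n\le d$, and normal and uniform weights at every width. Our bounds are stated in terms of
$$\rho=\begin{cases}n& n\le d,\\ d/\ln(en/d)& n>d.\end{cases}$$

### 2.2 Probabilistic tools

We use the inequalities of Chernoff, Hoeffding, Bernstein, Paley–Zygmund and Berry–Esseen, and the following facts. For the first three see Vershynin (2018).

1. An $a\times b$ matrix with i.i.d. entries from $\nu$ has norm $O(\sqrt a+\sqrt b)$, except with probability $2e^{-\max\{a,b\}}$.
2. The unit sphere of $\mathbb R^t$ has a subset of size at most $9^t$ on which $\max_\lambda|\lambda^\top M\lambda|\ge\|M\|/2$ for every symmetric $M$.
3. For $m$ i.i.d. points in $\mathbb R^r$, the empirical measures of all halfspaces are within $O(\sqrt{r/m})+\epsilon$ of their probabilities, except with probability $e^{-2\epsilon^2m}$.
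4. Sums of independent log-concave variables are log-concave. A log-concave density on $\mathbb R$ with variance $v^2$ is bounded by $1/v$ (Lovász and Vempala, 2007).

### 2.3 Notations and terminology

The positive constants $c,C$ depend only on $L$ and $\nu$, and may change between occurrences. Numbered constants keep their values. Norms are Euclidean or spectral. Let $V_j$ be the set of neurons in layer $j$, with $V_{L+1}=\{o\}$ the output. For a set $Q$ of neurons, a subscript $Q$ selects coordinates of a vector or rows of a matrix, and $Q^+=Q\cup\{o\}$. For a matrix $M$ let $\sigma_{\min}(M)=\min_{\|\lambda\|=1}\|M^\top\lambda\|$. When this is positive, $M^\dagger=M^\top(MM^\top)^{-1}$. The standard Gaussian measure is $\Gamma$.

## 3 Results

### 3.1 Removing one layer

**Theorem 3.1.** *With probability at least $1-Ce^{-c\rho}$ over the weights, the following holds. Let the biases be bounded by any $\beta\ge1$, and let $w\ge1$ and $\delta\in(0,1)$ satisfy $w/\delta\le e^{c\rho}$. Then there is a distribution $\mathcal D$ over inputs of norm at most $(nd)^C\beta(w/\delta)^{L-1}$, under which $F$ has variance $1$ and*
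$$\mathbb E_{x\sim\mathcal D}\,(F(x)-N(x))^2\ge1-\delta\qquad\text{for every }N\in\mathcal N_{L-1,w}.$$

A constant predictor has error $1$. As in Daniely and Vardi (2020), the distribution depends on the weights. For a fixed distribution on the sphere and constant error, the polynomial approximation of Daniely, Srebro and Vardi (2023) rules out an exponential bound for wide Gaussian networks. The next statements involve no choice of distribution.

**Corollary 3.1.** *With probability at least $1-Ce^{-c\rho}$, the following hold for all $1\le w\le e^{c\rho}$ and all $N\in\mathcal N_{L-1,w}$.*

1. *For every choice of the biases of $F$, the functions $N$ and $F$ differ.*
2. *If $F$ has zero biases, then $\sup_{\|x\|\le1}|F(x)-N(x)|\ge(nd)^{-C}w^{-(L-1)}$.*

Both parts follow by taking $\delta=1/2$. For the second, let $R$ be the radius in the theorem, apply the theorem to $x\mapsto R\,N(x/R)$, and use $F(x)=R\,F(x/R)$.

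**Remark 3.1.** The probability cannot be $1$. With probability at least $2^{-n^2}$ the matrix $W_L$ is nonnegative, and then, with zero biases, the last hidden layer can be removed.

For $n\le d$ and $L\ge3$, the width in Theorem 3.1 is optimal up to the constant in the exponent. To see this, note that for each pattern $\pi\in\{0,1\}^{nL}$ of active neurons, $F$ equals an affine function $a_\pi$ on a cell. The cell is given by affine conditions $\ell_{\pi,i}>0$ for $\pi_i=1$ and $\ell_{\pi,i}\le0$ for $\pi_i=0$. Given a compact set, choose $M$ with $a_\pi+M\ge0$ on it for all $\pi$. On that set, as $t\to\infty$,
$$-M+\sum_\pi\Big[[a_\pi+M]_+-t\sum_{\pi_i=0}[\ell_{\pi,i}]_+-t\sum_{\pi_i=1}[t^{-1/2}-\ell_{\pi,i}]_+\Big]_+$$
converges to $F$ pointwise and boundedly. So two hidden layers of width $2^{O(n)}$ achieve any positive error under any compactly supported distribution.

We also obtain a separation when both the weights and the inputs are natural.

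**Theorem 3.2.** *Let $n=d$, let $\nu$ be log-concave, let the biases be zero, and fix $1\le w\le\exp(n^{1/11})$. With probability at least $1-Cn^{-1/5}$, every $N\in\mathcal N_{L-1,w}$ satisfies*
$$\mathbb E_{x\sim\Gamma}\,(F(x)-N(x))^2\ge\exp\big(-C\ln^2(nw)\big).$$

### 3.2 Random networks contain all small networks

**Theorem 3.3.** *Let $k=\lfloor c\rho^{1/(L+1)}\rfloor$. With probability at least $1-Ce^{-ck}$ over the weights, the following holds for all $\beta,R\ge1$ and all biases bounded by $\beta$. Let $g$ be any network with $L$ hidden layers, input dimension and width at most $k$, and parameters bounded by $\beta$. Then there are a matrix $A$, a vector $u$ and a number $\omega$, each of norm at most $(nd\beta R)^C$, such that*
$$F(Ax+u)=g(x)+\omega\qquad\text{whenever }\|x\|\le R.$$

In the next two corollaries $n=d$, the biases of $F$ are zero, and distance means uniform distance on the unit ball. The first says that at polynomial accuracy, random networks are as hard to make shallow as arbitrary ones.

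**Corollary 3.2.** *For $1\le\ell<L$ the following are equivalent.*

1. *For every $a$ there is $b$ such that for all large $n$, with probability at least $1/2$, $F$ is within $n^{-a}$ of a network in $\mathcal N_{\ell,n^b}$.*
2. *For every $a$ there is $b$ such that for all large $k$, every network with $L$ hidden layers whose input dimension, width and parameters are bounded by $k$ is within $k^{-a}$ of a network in $\mathcal N_{\ell,k^b}$.*

The second statement implies the first because the weights of $F$ are bounded by $n$ with high probability. For the converse, take $n=Ck^{L+1}$ and fix an $F$ that satisfies both the first statement and Theorem 3.3. By homogeneity,
$$g(x)=\Lambda\,F\big((Ax+u)/\Lambda\big)-\omega,$$
where $\Lambda=n^C$ is chosen so that the argument of $F$ lies in the unit ball. Replacing $F$ by its approximation multiplies the error by at most $\Lambda$.

Against one hidden layer, a fixed polynomial accuracy already forces a superpolynomial blow-up.

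**Corollary 3.3.** *With probability at least $1-Ce^{-n^c}$, every network with one hidden layer that is within $n^{-C}$ of $F$ has width at least $2^{n^c}$ or a parameter of magnitude at least $2^{n^c}$.*

Here we use the following result of Daniely (2017). There is an absolute $\epsilon_0>0$ and, for each large $m$, a network $g$ on $\mathbb R^{2m}$ with two hidden layers, and with width and parameters bounded by $m^{O(1)}$, that has this property. Any network with one hidden layer and parameters bounded by $2^m$ that is $\epsilon_0$-close to $g$ in $L_2(\mathbb S^{m-1}\times\mathbb S^{m-1})$ has width $2^{\Omega(m\log m)}$.

Pad $g$ with identity layers, let $m$ be a small power of $n$, and use the last display with $R=2$. It changes the error and the parameter bound of an approximating network by factors polynomial in $n$, which proves the corollary.

**Open Questions.** Our constants deteriorate with $L$, and we do not treat growing depth or convolutional architectures. We do not know whether the bound in Theorem 3.2 can be raised to $(nw)^{-C}$. By Corollary 3.2, a superpolynomial bound against several hidden layers at one fixed polynomial accuracy is equivalent to the same bound for worst-case networks. See Vardi and Shamir (2020) for barriers to related separations.

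## 4 Main proof ideas

Daniely and Vardi (2020) rely on the identity $W^\top x=(MW)^\top(M^\top)^{-1}x$. It lets one function be viewed as a network with structured weights or as a network with random weights, depending on the coordinates of the input. In the same spirit, we look for an affine map $\phi$ such that $F\circ\phi$ is structured. If $N$ approximates $F$, then $N\circ\phi$ approximates $F\circ\phi$ with the same depth and width.

Composition with $\phi$ changes only the first layer. To reach the others, we find a point $p$ at which $\Omega(\rho)$ chosen neurons in *every* hidden layer have pre-activation exactly zero, and no other hidden neuron does. Near $p$ the other neurons are linear, and they carry the input to the chosen ones. If this linear map is onto, then $\phi$ can add any affine function to the pre-activation of each chosen neuron. What remains is a network on the chosen neurons, with connections from each layer to all later layers. We call it the *skeleton*.

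The chosen neurons output zero at $p$, so $p$ can be selected without looking at their outgoing weights. The connections of the skeleton are therefore still random. In particular, the outgoing vectors of a large group of neurons point in all directions.

We use this in two ways. For Theorem 3.3, the neurons of a group compute nonnegative multiples of one neuron of $g$. We choose the multiples so that the outgoing vectors add up to the desired weights, and the connections that skip layers cancel. For Theorem 3.1, the first layer of the skeleton spreads small copies of the remaining function over exponentially many orthants, and any hyperplane cuts very few of the copies. On most copies the first layer of $N$ is therefore affine. Both networks lose a layer, and we repeat.

### Proof structure

Section 5.1 shows that the gradients of few neurons at a fixed input are nearly orthonormal, and selects the neurons. Section 5.2 finds $p$, and Section 5.3 builds the skeleton. Sections 5.4–5.6 prove the three theorems.

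## 5 Proofs

If $d>n$, we set $d-n$ input coordinates to zero and scale the others by $\sqrt{d/n}$. So we may assume that $d\le n$, and that $d=n$ unless $\nu$ is log-concave. We may also assume that $\rho$, and hence $n$, exceeds any given constant, since otherwise the probability bounds are vacuous.

Let $\mathcal E$ be the event that $\|W_1\|\le C\sqrt{n/d}$ and $\|W_j\|\le C$ for $j\ge2$. It fails with probability at most $Ce^{-n}$. Let $z(x)$ be the vector of all pre-activations, including the output, *when the biases are set to zero*.

A *mask* $\pi$ assigns $0$ or $1$ to each hidden neuron. Let $D_j$ be the diagonal matrix of its values on $V_j$. Define block matrices $J^\pi$ and $H^\pi$ by
$$J^\pi_{V_j}=W_jD_{j-1}W_{j-1}\cdots D_1W_1,\qquad H^\pi_{V_j,V_l}=W_jD_{j-1}\cdots D_{l+1}W_{l+1}\quad(j>l),$$
with the other blocks of $H^\pi$ equal to zero. On $\mathcal E$, every mask has $\|H^\pi\|\le C$ and $\|J^\pi\|\le C\sqrt{n/d}$. If each hidden neuron $i$ outputs $\pi_iz_i+e_i$, then unrolling the layers gives
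$$z=J^\pi x+H^\pi e.\tag{1}$$
Here $e_o=0$. Biases bounded by $\beta$ add a fixed vector to the right side, of norm at most $C\beta\sqrt n$ on $\mathcal E$.

### 5.1 The network at a fixed input

Fix $x_0$ with $0.9\sqrt d\le\|x_0\|\le1.1\sqrt d$. If $\nu$ is not log-concave, take $x_0=(1,\dots,1)$. Let $\pi_i$ be $1$ if $z_i(x_0)>0$, $0$ if $z_i(x_0)<0$, and an independent fair coin otherwise. Write $J=J^\pi$ and $H=H^\pi$, so that $z(x_0)=Jx_0$.

**Lemma 5.1.** *Let $0<\epsilon\le1/2$ and $1\le t\le n$. Except with probability $C(Cn/t)^te^{-c\epsilon^2d}$, every set $Q$ of at most $t$ neurons satisfies $\|J_QJ_Q^\top-I\|\le\epsilon$.*

*Proof.* We first use symmetry to make the mask independent of the weights, as in Hanin and Nica (2020). Generate the weights as $W_j=\Sigma_j\tilde W_j\Sigma_{j-1}$. Here the $\tilde W_j$ are distributed as the $W_j$, the matrices $\Sigma_1,\dots,\Sigma_L$ are independent uniform diagonal sign matrices, and $\Sigma_0,\Sigma_{L+1}$ are identities. Define $\tilde J$ from the $\tilde W_j$ and the same mask $\pi$. Then $J_{V_j}=\Sigma_j\tilde J_{V_j}$, so it suffices to treat $\tilde J$.

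The vector $\tilde J_{V_j}x_0$ is determined by the matrices $\tilde W$ and by the signs and coins of earlier layers. Given these, $D_j$ is uniform, because $z_{V_j}(x_0)=\Sigma_j\tilde J_{V_j}x_0$. Hence $\pi$ is uniform and independent of the matrices $\tilde W$.

Fix a unit vector $\lambda=(\lambda_1,\dots,\lambda_{L+1})$, split by layers. Put
$$u_{L+1}=\lambda_{L+1},\qquad u_j=\lambda_j+D_j\tilde W_{j+1}^\top u_{j+1}.$$
Then $\tilde J^\top\lambda=\tilde W_1^\top u_1$. Given $u_{j+1}$, the vector $h=D_j\tilde W_{j+1}^\top u_{j+1}$ has independent centered coordinates, with variance $\|u_{j+1}\|^2/n$ and subgaussian norm $O(\|u_{j+1}\|/\sqrt n)$. Let $\epsilon'=\epsilon/(20L)$. Except with probability $Ce^{-c\epsilon^2n}$, the inequalities of Bernstein and Hoeffding give
$$\big|\|h\|^2-\|u_{j+1}\|^2\big|\le\epsilon'\|u_{j+1}\|^2,\qquad|\langle\lambda_j,h\rangle|\le\epsilon'\|\lambda_j\|\|u_{j+1}\|.$$
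So $\|u_j\|^2$ is within a factor $1\pm2\epsilon'$ of $\|\lambda_j\|^2+\|u_{j+1}\|^2$. Similarly, $\|\tilde W_1^\top u_1\|^2$ is within a factor $1\pm\epsilon'$ of $\|u_1\|^2$, except with probability $Ce^{-c\epsilon^2d}$. Together, $\big|\|\tilde J^\top\lambda\|^2-1\big|\le\epsilon/2$.

As in Baraniuk et al. (2008), a union bound over the $\binom{nL+1}{t}$ supports and the $9^t$ points of Fact 2 completes the proof. ∎

**Lemma 5.2.** *Let $1\le s\le n/32$ and $\tau=32s/n$. Suppose that $\nu$ is log-concave, or that $s/n$ is at least a positive constant, on which $c$ and $C$ may then depend. Except with probability $Ce^{-cs}$, every hidden layer has at least $s$ neurons with $-\tau\le z_i(x_0)<0$, and at most $320s$ neurons with $|z_i(x_0)|\le\tau$.*

*Proof.* Given the earlier layers, the pre-activations in layer $j$ are i.i.d. copies of a symmetric variable $Z$, with variance $v_j^2$ and subgaussian norm $O(v_j)$. Here $v_1=\|x_0\|/\sqrt d$ and $v_{j+1}^2=\frac2n\sum_{i\in V_j}[z_i(x_0)]_+^2$. By symmetry, the conditional mean of $v_{j+1}^2$ is $v_j^2$. By Bernstein's inequality, all the $v_j$ lie in $[1/2,2]$ except with probability $Ce^{-cn}$.

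If $\nu$ is log-concave, the density of $Z$ is at most $2$ and is nonincreasing in $|Z|$. Using Chebyshev's inequality,
$$\Pr(-\tau\le Z<0)\ge\tfrac\tau4\Pr(-4\le Z<0)\ge\tfrac{3\tau}{32},\qquad\Pr(|Z|\le\tau)\le4\tau.$$

Otherwise, let $h$ be the input to layer $j$. Then $\|h\|^2\ge n/8$. For any constant $\epsilon>0$, we have $\|h\|_\infty\le\epsilon\sqrt n$ except with probability $2ne^{-c\epsilon^2n}$. By Berry–Esseen, the distribution function of $Z$ is within $C\|h\|_\infty/\|h\|$ of a normal one with the same variance. Since $\tau$ is at least a constant, a small $\epsilon$ makes this at most $\tau/64$.

In both cases, the first probability is at least $\tau/16$ and the second is at most $5\tau$. The expected counts are thus at least $2s$ and at most $160s$, and Chernoff's bound applies. ∎

Let $S_j$ consist of the first $s$ neurons of $V_j$ with $-\tau\le z_i(x_0)<0$, and let $S=\bigcup_{j\le L}S_j$. If some layer has too few such neurons, the construction fails. For $U\subseteq S$ we write
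$$U_j=U\cap V_j,\qquad U_{>j}=U_{j+1}\cup\dots\cup U_L\cup\{o\}.$$

### 5.2 The chosen neurons can vanish together

Call a mask $\pi'$ *good* if it is zero on $S$ and there is a point $p$ with $\|p\|\le n$ such that $J'=J^{\pi'}$ satisfies:

- (a) $(J'p)_i=0$ for $i\in S$.
- (b) For each hidden $i\notin S$, we have $(J'p)_i\ge n^{-2}$ if $\pi'_i=1$, and $(J'p)_i\le-n^{-2}$ if $\pi'_i=0$.
- (c) $\sigma_{\min}(J'_{S^+})\ge1/n$ and $\|J'\|\le n$.

We call $p$ a *witness*. By induction on the layers, (a) and (b) imply $z(p)=J'p$.

**Lemma 5.3.** *There is a constant $\gamma>0$ such that, for $s=\lfloor\gamma\rho\rfloor$, a good mask exists except with probability $Ce^{-c\rho}$.*

*Proof.* Let $t=\lfloor c_1\rho\rfloor$. Then $t\ln(Cn/t)\le c_1d\,(2+\ln(C/c_1))$. For small $c_1$, Lemma 5.1 therefore shows that, except with probability $Ce^{-cd}$,
$$\tfrac12\le\sigma_{\min}(J_Q)\le\|J_Q\|\le2\qquad\text{whenever }1\le|Q|\le t.\tag2$$
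Assume (2), the event $\mathcal E$, and the conclusion of Lemma 5.2. The rest of the proof is deterministic. Take $\gamma$ small enough that $320s\le t/(4L)$. The constants in Steps 1 and 2 do not depend on $\gamma$.

For a hidden neuron $i$ let $e_i(a)=[a]_+-\pi_ia$, and let $e_o\equiv0$. Each $e_i$ is $1$-Lipschitz and vanishes at $z_i(x_0)$. By (1),
$$z(x)=Jx+He(z(x)).\tag3$$
This equation determines $z(x)$, since $H$ is strictly block triangular. Let $\Delta=z(x)-z(x_0)$, and define
$$Q(x)=\{o\}\cup\{i\text{ hidden}:\ |z_i(x_0)|\le\tau\ \text{ or }\ |\Delta_i|\ge\tau/2\}.$$
This set contains $S$. For $i\notin Q(x)$, the number $z_i(x)$ has the sign of $z_i(x_0)$ and magnitude above $\tau/2$, so $e_i(z_i(x))=0$.

*Step 1: if $\|x-x_0\|\le r:=c_2\tau\sqrt t$, then $|Q(x)|\le t$.*

We prove two claims by induction on $j\le L$. First, $\|\Delta_P\|\le C\|x-x_0\|$ for every $P\subseteq V_j$ with $|P|\le t$. Second, $|Q(x)\cap V_j|\le t/(2L)$.

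On each earlier layer, $e(z(x))$ is supported on $Q(x)$ and bounded coordinatewise by $|\Delta|$. By induction its norm there is at most $C\|x-x_0\|$. Since $\Delta=J(x-x_0)+He(z(x))$, the first claim follows from (2). If more than $t/(4L)$ neurons of $V_j$ had $|\Delta_i|\ge\tau/2$, the first claim would give $\frac\tau2\sqrt{t/(4L)}\le Cr$. This is false for small $c_2$. Adding the at most $320s$ neurons with $|z_i(x_0)|\le\tau$ gives the second claim.

*Step 2: let $\|x-x_0\|\le r$ and $Q=Q(x)$. For every $a\in\mathbb R^Q$ with $\|a\|\le c_3\tau$ there is $x'$ such that*
$$\|x'-x\|\le C_1\|a\|,\qquad z_Q(x')=z_Q(x)+a,\qquad|z_i(x')-z_i(x)|\le\tau/4\ \ (i\notin Q).$$

Let $f=e(z_Q(x)+a)-e(z_Q(x))$, extended by zeros, so that $\|f\|\le\|a\|$. Put
$$u=J_Q^\dagger\big(a-(Hf)_Q\big),\qquad x'=x+u,\qquad z'=z(x)+Ju+Hf.$$
By Step 1 and (2), $\|u\|\le C_1\|a\|$ and $z'_Q=z_Q(x)+a$. For $i\notin Q$ we have $|z'_i-z_i(x)|\le2\|u\|+C\|a\|\le\tau/4$, provided $c_3\le1/4$ is small enough. For these $i$ we get $e_i(z_i')=0$. Hence $e(z')=e(z(x))+f$. So $z'$ solves (3) at $x'$, and $z'=z(x')$.

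*Step 3: finding $p$.*

We use the standard variational proof of an open mapping theorem. Let $x_1$ minimize the continuous coercive function
$$\Psi(x)=\|z_S(x)\|+\frac{\|x-x_0\|}{2C_1}.$$
For small $\gamma$,
$$\|x_1-x_0\|\le2C_1\Psi(x_0)\le2C_1\tau\sqrt{Ls}\le r.$$
If $z_S(x_1)\ne0$, apply Step 2 with $a=-\epsilon z_S(x_1)$, extended by zeros, for a small $\epsilon>0$. This decreases $\Psi$ by at least $\|a\|/2$, a contradiction. So $z_S(x_1)=0$.

Let $Q=Q(x_1)$ and $\eta=c_3\tau/\sqrt t\ge n^{-2}$. Apply Step 2 at $x_1$ with $a_i=0$ on $S^+$ and $a_i=\pm\eta$ on $Q\setminus S^+$, using the sign of $z_i(x_1)$, or $+$ if it is zero. The resulting point $p$ has $z_S(p)=0$, and $|z_i(p)|\ge\eta$ for every other hidden neuron. Also $\|p\|\le C\sqrt d\le n$. Let $\pi'_i=1$ exactly when $z_i(p)>0$. Then $z(p)=J'p$, and (a) and (b) hold.

*Step 4: condition (c).*

The matrix $D=\operatorname{diag}(\pi'-\pi)$, with a zero entry for $o$, is supported on $Q$. By (1), $J'=J+HDJ'$. Hence $J_Q=MJ'_Q$, where $M=I-H_{Q,Q}D_{Q,Q}$. This matrix is triangular with unit diagonal, and $\|M\|\le C$. Therefore $\sigma_{\min}(J'_Q)\ge1/(2\|M\|)\ge1/n$, and the same bound holds for the rows $S^+\subseteq Q$. Finally, $\|J'\|\le n$ on $\mathcal E$. ∎

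### 5.3 The random network contains its skeleton

Here $s$ is arbitrary. Let $\mathcal F$ be the information consisting of $S$ and all the weights except those leaving neurons of $S$.

*Given $\mathcal F$, the weights leaving $S$ are independent and have their original distribution.* Indeed, the neurons of $S$ output zero at $x_0$. Changing their outgoing weights therefore changes neither $z(x_0)$ nor $S$. So for each fixed set $S^0$, the event $S=S^0$ depends only on the weights that do not leave $S^0$.

If $\pi'$ is zero on $S$, then $J^{\pi'}$ involves no weight leaving $S$. Thus $\mathcal F$ determines which masks are good. When one exists, fix a good mask $\pi'$ as a function of $\mathcal F$, and write $J'=J^{\pi'}$ and $H'=H^{\pi'}$.

Let $K=H'_{S^+,S^+}$, with columns $\kappa_i$. For $U\subseteq S$, the *skeleton* $G_U:\mathbb R^{U^+}\to\mathbb R$ is defined by
$$G_U(y)=\zeta_o,\qquad\text{where}\quad\zeta=y+K_{U^+,U^+}[\zeta]_+.\tag4$$
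This equation is solved layer by layer. On $\mathcal E$ we have $\|K\|\le C$ and $\|\zeta\|\le C\|y\|$.

Put $\theta=n^{-3}$. For nonempty sets $P\subseteq S_j$ and $Q\subseteq S_{>j}$, we say that $P$ *surrounds* $Q$ if for every $v\in\mathbb R^Q$, at least $c_4|P|$ indices $i\in P$ satisfy
$$\langle v,(\kappa_i)_Q\rangle\ge\theta\|v\|.$$

**Lemma 5.4.** *There are a constant $c_4>0$ and an integer constant $C_2$ such that the following holds. If $P$ and $Q$ are chosen as functions of $\mathcal F$ and $|P|\ge C_2|Q|$, then $P$ surrounds $Q$ except with conditional probability $e^{-c|P|}$.*

*Proof.* Let $B$ map the pre-activations of layer $j+1$ to those of $S_{>j}$, in the linear network with mask $\pi'$. It is determined by $\mathcal F$, and $J'_{S_{>j}}=BJ'_{V_{j+1}}$. By (c), $\sigma_{\min}(B)\ge n^{-2}$.

For $i\in S_j$, the vector $(\kappa_i)_Q$ is $B_Q$ times column $i$ of $W_{j+1}$. Given $\mathcal F$, these vectors are i.i.d. For a unit $v$, the variable $X=\langle v,(\kappa_i)_Q\rangle$ is symmetric, with $\mathbb EX^2\ge2n^{-5}$ and $\mathbb EX^4\le C(\mathbb EX^2)^2$. By Paley–Zygmund, $\Pr(X\ge\theta)\ge3c_4$ for a constant $c_4>0$. Apply Fact 3 with $\epsilon=c_4$, taking $C_2$ so large that its first error term is also at most $c_4$. ∎

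The next lemma is the change of variables.

**Lemma 5.5.** *Assume $\mathcal E$. Let $p$ be a witness for $\pi'$, and let $E$ be the row space of $J'_{S^+}$. Let $U\subseteq S$ and $R\ge1$, let the biases be bounded by $\beta$, and put $T=n^6(R+\beta)$. There is an affine map $\phi:\mathbb R^{U^+}\to Tp+E$, whose linear part has norm at most $n$, such that for $\|y\|\le R$,*
$$F(\phi(y))=G_U(y)+Tz_o(p),\qquad\|\phi(y)-Tp\|\le T/n^4.$$

*Proof.* Consider the hybrid network obtained from $F$, with its biases, by replacing the ReLU of each hidden $i\notin S$ with multiplication by $\pi'_i$. By (1), its pre-activations satisfy
$$\hat z=J'x+b'+H'[\hat z_S]_+,$$
where $\|b'\|\le C\beta\sqrt n$ and $[\hat z_S]_+$ is extended by zeros. Extend $y$ to $\bar y\in\mathbb R^{S^+}$ by the value $-C_3R$ on $S\setminus U$, and define
$$\phi(y)=Tp+(J'_{S^+})^\dagger(\bar y-b'_{S^+}).$$
By (c), $\|\phi(y)-Tp\|\le Cn^{3/2}(R+\beta)\le T/n^4$.

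At $x=\phi(y)$, condition (a) gives $\hat z_S=\bar y_S+K_{S,S}[\hat z_S]_+$. For a large constant $C_3$, the solution is negative on $S\setminus U$ and equals the solution $\zeta$ of (4) on $U$. Hence $\hat z_o=G_U(y)+Tz_o(p)$. For a hidden $i\notin S$,
$$|\hat z_i-Tz_i(p)|\le T/n^3+C\beta\sqrt n+CR<T/n^2.$$
By (b), $\hat z_i$ has the sign prescribed by $\pi'_i$. So the hybrid network agrees with $F$ at $\phi(y)$. ∎

### 5.4 Proof of Theorem 3.1

**Lemma 5.6.** *Let $s$ exceed a large constant, and fix a good mask as above. Outside an event of conditional probability $Ce^{-cs}$, and on $\mathcal E$, there is $U\subseteq S$ with the following property. For all $w\ge1$ and $\delta\in(0,1)$ with $w/\delta\le e^{cs}$, there is a distribution $\mu$ on vectors of norm at most $n^C(w/\delta)^{L-1}$, under which $G_U$ is uniform on $\{\pm1\}$ and*
$$\mathbb E_\mu(G_U-N)^2\ge1-\delta\qquad\text{for all }N\in\mathcal N_{L-1,w}.$$

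*Proof.* Let $q=\lfloor s/(C_2+1)^L\rfloor$. Choose initial segments $U_j\subseteq S_j$ with $|U_L|=q$, and $|U_j|=C_2|U_{>j}|$ for $j<L$. All these sizes lie between $q$ and $s$. By Lemma 5.4, except with probability $Le^{-cq}$, each $U_j$ surrounds $U_{>j}$.

Let $K_j=K_{U_{>j},U_j}$. Define $G_{L+1}(y_o)=y_o$ and
$$G_j(\xi,y')=G_{j+1}\big(y'+K_j[\xi]_+\big),\qquad\xi\in\mathbb R^{U_j},\ y'\in\mathbb R^{U_{>j}}.$$
Then $G_1=G_U$. For $j=L,\dots,1$ we construct a distribution $\mu_j$ on a ball of radius $R_j$, under which $G_j$ is uniform on $\{\pm1\}$ and
$$\mathbb E_{\mu_j}(G_j-N)^2\ge(1-\delta/L)^{L-j}\qquad\text{for all }N\in\mathcal N_{L-j,w}.\tag5$$

*The case $j=L$.* Some $i\in U_L$ has $\kappa:=K_{o,i}\ge\theta$. Let $a$ equal $0$ with probability $1/2$, and each of $\pm4/\kappa$ with probability $1/4$. Set $\xi_i=a$ and $y_o=-1-\kappa a/2$, and set the other coordinates to zero. Then $G_L=-1+\kappa|a|/2$ is uniform on $\{\pm1\}$ and orthogonal to both $1$ and $a$. An affine $N$ is an affine function of $a$ on these points, so its error is at least $1$. We can take $R_L=Cn^3$.

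*The case $j<L$.* Put $\Lambda=8LwR_{j+1}/(\theta\delta)$. Draw $\xi$ uniformly from $[-1,1]^{U_j}$, and independently draw $y'\sim\mu_{j+1}$. Let $\mu_j$ be the law of
$$\big(\Lambda\xi,\ y'-\Lambda K_j[\xi]_+\big).$$
At this point $G_j$ equals $G_{j+1}(y')$. We can take $R_j=Cn^4(w/\delta)R_{j+1}$.

Let $N\in\mathcal N_{L-j,w}$. Consider a neuron in its first hidden layer, with weights $(a,v)$ and bias $b$. Its pre-activation is $\Lambda\psi(\xi)+\langle v,y'\rangle$, where
$$\psi(\xi)=b/\Lambda+\sum_{i\in U_j}\big(a_i\xi_i-(K_j^\top v)_i[\xi_i]_+\big).$$
Call the neuron *stable at $\xi$* if $v=0$ or $|\psi(\xi)|>R_{j+1}\|v\|/\Lambda$. The output of a stable neuron is an affine function of $y'$ on the support of $\mu_{j+1}$.

Suppose $v\ne0$. At least $c_4q$ indices satisfy $(K_j^\top v)_i\ge\theta\|v\|$. For each of them, the two slopes of $\psi$ in $\xi_i$ differ by at least $\theta\|v\|$. So one of the two signs of $\xi_i$ gives a slope of magnitude at least $\theta\|v\|/2$. The signs are independent, so except with probability $2^{-c_4q}$ some coordinate has such a slope. Given all the signs and the other coordinates, that coordinate is uniform on an interval of length $1$. Hence the neuron is unstable with probability at most
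$$2^{-c_4q}+\frac{4R_{j+1}}{\theta\Lambda}\le\frac{\delta}{Lw},$$
where we used $w/\delta\le e^{cs}$ with $c$ small.

Thus, with probability at least $1-\delta/L$ over $\xi$, the whole first hidden layer is stable. For such $\xi$ we merge it into the next layer. As a function of $y'$, the network $N$ then agrees on the support of $\mu_{j+1}$ with a member of $\mathcal N_{L-j-1,w}$. This also holds if $N$ has no hidden layer. Averaging the induction hypothesis over $\xi$ gives (5). Take $\mu=\mu_1$. ∎

To prove Theorem 3.1, take $s=\lfloor\gamma\rho\rfloor$ and the lexicographically first good mask, which exists by Lemma 5.3. Let $\mu$ be given by Lemma 5.6. Apply Lemma 5.5 with $R=n^C(w/\delta)^{L-1}$, and let $\mathcal D$ be the image of $\mu$ under $\phi$.

Under $\mathcal D$, the function $F-Tz_o(p)$ is uniform on $\{\pm1\}$, and the inputs have norm at most $2nT$. For $N\in\mathcal N_{L-1,w}$, the network $N\circ\phi-Tz_o(p)$ lies in the same class. Its error against $G_U$ under $\mu$ equals the error of $N$ against $F$ under $\mathcal D$, which is therefore at least $1-\delta$. None of the excluded events depends on $w$, $\delta$ or the biases. ∎

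### 5.5 Proof of Theorem 3.2

We repeat the construction around a Gaussian point $x_0$, with few chosen neurons, and integrate over $x_0$.

Let $s=\lceil C_4\ln(nw)\rceil$. Take $C_4$ large enough that Lemma 5.6 applies with $\delta=1/2$, and that the failure probabilities of the form $Ce^{-cs}$ are at most $1/n$. For large $n$ we have $s\le n^{1/10}$. Draw $x_0\sim\Gamma$ independently of the weights. Except with joint probability $Cn^{-1/5}$, all of the following hold:

- The event $\mathcal E$, the norm condition on $x_0$, and the conclusion of Lemma 5.2.
- The conclusion of Lemma 5.1 with $t=Ls+2$ and $\epsilon=n^{-2/5}$.
- $|z_i(x_0)|\ge n^{-6/5}$ for all hidden $i$, and $|z_o(x_0)|\le\sqrt s$.

The last item follows from the density and subgaussian bounds in the proof of Lemma 5.2.

*Under these conditions $\pi$ itself is good.* Let $a_i=-z_i(x_0)$ for $i\in S$, let $a_o=0$, and put $p=x_0+J_{S^+}^\dagger a$. Then (a) holds, and $\|a\|\le\tau\sqrt{Ls}\le Cn^{-17/20}$. For a hidden $i\notin S$, Lemma 5.1 applied to $S^+\cup\{i\}$ gives
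$$|(Jp)_i-z_i(x_0)|\le2\epsilon\|a\|\le Cn^{-5/4}.$$
This proves (b). Condition (c) follows from Lemma 5.1 and $\mathcal E$.

For fixed $x_0$, the mask $\pi$ is almost surely determined by $\mathcal F$. So we may use $\pi'=\pi$ in Section 5.3. Call $x_0$ *typical* for the weights if the listed conditions and the conclusion of Lemma 5.6 hold. By Markov's inequality, with probability $1-Cn^{-1/5}$ the weights are such that the typical points have measure at least $1/2$. Fix such weights, and fix $N\in\mathcal N_{L-1,w}$.

*The error near one typical point.* Let $x_0$ be typical, and let $E$ be the row space of $J_{S^+}$. It has dimension $m=Ls+1$, and $p+E=x_0+E$. Apply Lemmas 5.5 and 5.6 with $\delta=1/2$ and $\beta=1$, so that $T\le(nw)^C$, and divide the inputs by $T$. By homogeneity we obtain a distribution $\mathcal D$ on $p+E$, supported within $n^{-4}$ of $p$. Every member of $\mathcal N_{L-1,w}$ is at $L_2(\mathcal D)$-distance at least $1/(\sqrt2T)$ from $F$.

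Since $n=d$, the map $z$ is $C$-Lipschitz on $\mathcal E$. Translates of $N$ lie in $\mathcal N_{L-1,w}$. So for every $v\in E$ with $\|v\|\le c/T$,
$$\mathbb E_{x\sim\mathcal D}\big(F(x+v)-N(x+v)\big)^2\ge\frac1{4T^2}.$$
Let $B$ be the ball of radius $2n^{-4}$ around $p$ in $p+E$. Integrating over $v$ gives, for $m$-dimensional Lebesgue measure,
$$\int_B(F-N)^2\ge\frac1{4T^2}\Big(\frac{c}{T\sqrt m}\Big)^m\ge(nw)^{-Cs}.\tag6$$

*Summing over typical points.* For a pair $(S,\pi)$, let $X_{S,\pi}$ be the set of typical points that produce it. Let $\Omega_{S,\pi}$ be the set of inputs at which every hidden neuron outside $S$ has the strict sign prescribed by $\pi$. The space $E$ depends only on $(S,\pi)$. By (b) and the Lipschitz bound, $B\subseteq\Omega_{S,\pi}$.

The projection of $p$ onto $E$ has norm at most $2\|J_{S^+}p\|=2|z_o(x_0)|\le2\sqrt s$. Hence the conditional Gaussian density on $x_0+E$ is at least $e^{-Cs}$ throughout $B$. By (6) and Fubini's theorem,
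$$\int_{\Omega_{S,\pi}}(F-N)^2\,d\Gamma\ge(nw)^{-Cs}\,\Gamma(X_{S,\pi}).$$
For fixed $S$ the sets $\Omega_{S,\pi}$ are disjoint, since $\pi$ is zero on $S$. There are at most $n^{Ls}$ choices of $S$. Summing over all pairs gives
$$n^{Ls}\int(F-N)^2\,d\Gamma\ge\tfrac12(nw)^{-Cs}.$$
Since $s=O(\ln(nw))$, the theorem follows. ∎

### 5.6 Proof of Theorem 3.3

Take $s=\lfloor\gamma\rho\rfloor$ and the lexicographically first good mask. For $j=L,\dots,1$, choose $k$ disjoint groups $P_{j,1},\dots,P_{j,k}\subseteq S_j$ in index order, with union $U_j$. Each group has size $C_2k$ when $j=L$, and size $C_2|U_{>j}|$ when $j<L$. The groups fit, since $|U_j|\le(2C_2k)^{L+1}\le s$ when the constant in the definition of $k$ is small.

By Lemma 5.4, except with probability $kLe^{-ck}$, each $P_{j,a}$ surrounds $U_{>j}$. This event does not depend on $g$. By the separation theorem, the convex hull of $\{(\kappa_i)_{U_{>j}}:i\in P_{j,a}\}$ then contains the ball of radius $\theta$. So every $v\in\mathbb R^{U_{>j}}$ can be written as
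$$v=\sum_{i\in P_{j,a}}\alpha_i(\kappa_i)_{U_{>j}},\qquad\alpha_i\ge0,\qquad\sum_i\alpha_i=\|v\|/\theta.\tag7$$

Pad each hidden layer of $g$ to $k$ neurons. Let $M_j$ be its weight matrices, $h_{j,a}$ its biases, and $g_{j,a}(x)$ its pre-activations. Put $P_{L+1,1}=\{o\}$ and $\alpha_o=1$. For $j=L,\dots,1$ and each $a$, choose $(\alpha_i)_{i\in P_{j,a}}$ by applying (7) to the vector
$$v_{i'}=\begin{cases}\alpha_{i'}(M_{j+1})_{a',a}& i'\in P_{j+1,a'},\\0& i'\text{ lies beyond layer }j+1.\end{cases}$$
The sum of the coefficients in layer $j$ is at most $k\beta/\theta$ times their sum in layer $j+1$. So all of them are at most $(n\beta)^C$.

Define an affine map $x\mapsto y(x)\in\mathbb R^{U^+}$ by
$$y_i=\alpha_i\,g_{1,a}(x)\quad(i\in P_{1,a}),\qquad y_i=\alpha_i\,h_{j,a}\quad(i\in P_{j,a},\ j\ge2).$$
We claim that the solution of (4) is $\zeta_i=\alpha_ig_{j,a}(x)$ for $i\in P_{j,a}$. This is clear in the first layer. Suppose it holds up to layer $j$, and let $i'\in P_{j+1,a'}$. Since the coefficients are nonnegative,
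$$\begin{aligned}\zeta_{i'}&=y_{i'}+\sum_{l\le j}\sum_a[g_{l,a}(x)]_+\sum_{i\in P_{l,a}}\alpha_iK_{i',i}\\&=\alpha_{i'}\Big(h_{j+1,a'}+\sum_a(M_{j+1})_{a',a}[g_{j,a}(x)]_+\Big)=\alpha_{i'}\,g_{j+1,a'}(x).\end{aligned}$$
The terms with $l<j$ vanish by the choice of $v$. This proves the claim, and in particular $G_U(y(x))=g(x)$ for every $x$.

For $\|x\|\le R$ we have $\|y(x)\|\le(n\beta R)^C$, and the linear part of $y$ obeys the same bound. Apply Lemma 5.5 with this radius, and set $Ax+u=\phi(y(x))$ and $\omega=Tz_o(p)$. Since $\|p\|\le n$ and $|z_o(p)|\le n^2$, the stated norm bounds hold. ∎
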